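\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\def\IntO{\int\limits_\Omega}
\def\abig{{\rm a}}
\def\R{{\mathbb R}}
\def\bA{{\mathbb A}}
\def\ba{{\bf a}}
\def\bz{{\bf z}}
\def\bg{{\bf g}}

\begin{document}

\title{An elementary convergence proof and a sharp 1D rank estimate
for an iteration method in elliptic problems with quasiperiodic coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\small
The paper is concerned with the iteration method of Khoromskij and Repin, in
which an elliptic problem with oscillating coefficients $A_\epsilon$ is reduced
to a sequence of problems with simple coefficients $A_0$. Both matrices are
symmetric, bounded, and uniformly positive definite. In the first part, we prove
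their convergence theorem, with the same contraction factor and the same range of
the iteration parameter, by expanding one square in $\R^d$ and integrating it.
No fixed point theorem, spectral theory, or integral Cauchy--Schwarz inequality
is used. This is a modest simplification of the classical argument and not a new
mechanism of convergence. The second part treats their other theorem, which bounds
the QTT ranks of the 1D stiffness matrix (linear elements, uniform grid) by $7R$ if
those of the coefficient vector do not exceed $R$. Inspection of the blocks of
this matrix gives the bound $R+3$ with no tensor arithmetic. For every $R$, this
bound is attained on all sufficiently fine grids.
\end{abstract}

\section{Introduction}

Models of composite and lattice-structured materials lead to diffusion equations
whose coefficients vary on a scale far below the size of the body. If the structure
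has defects or a moderate number of cells, then a homogenized model may be too
coarse. For such cases, Khoromskij and Repin \cite{KR15} proposed an iteration
method that never inverts the oscillating operator. Their paper contains two
theorems: (a) the main one states that the iterations converge with an explicit
geometric rate; (b) the other states that in 1D the stiffness matrix inherits low
rank in the quantized tensor train (QTT) format from the coefficient. Below we give
short self-contained proofs of (a) and of a stronger form of (b).

Let $\Omega\subset\R^d$ be a bounded domain, $V_0=H^1_0(\Omega)$, and
$f\in L^2(\Omega)$. Let $A_\epsilon(x)$ and $A_0(x)$ be symmetric $d\times d$
matrices, which are measurable, bounded, and uniformly positive definite in
$\Omega$. No periodicity is required. We set
\[
\abig_\epsilon(v,w):=\IntO A_\epsilon\nabla v\cdot\nabla w\,dx,\qquad
\abig_0(v,w):=\IntO A_0\nabla v\cdot\nabla w\,dx,\qquad
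\|w\|_0^2:=\abig_0(w,w).
\]
The exact solution $u_\epsilon\in V_0$ satisfies
\begin{equation}\label{problem}
\abig_\epsilon(u_\epsilon,w)=(f,w)_\Omega:=\IntO fw\,dx\qquad\forall w\in V_0.
\end{equation}
Given $u_0\in V_0$ and $\rho>0$, the method generates $u_1,u_2,\ldots\in V_0$ by
the rule
\begin{equation}\label{iter}
\abig_0(u_{k+1},w)=\abig_0(u_k,w)
-\rho\bigl(\abig_\epsilon(u_k,w)-(f,w)_\Omega\bigr)\qquad\forall w\in V_0.
\end{equation}
Both forms are scalar products equivalent to the standard one in $V_0$, so that
these functions are uniquely defined. The rate of convergence is expressed through
positive constants $\lambda_1$ and $c_\oplus$ such that
\begin{equation}\label{constants}
A_\epsilon\xi\cdot\xi\geq\lambda_1A_0\xi\cdot\xi,\qquad
A_\epsilon A_0^{-1}A_\epsilon\xi\cdot\xi\leq c_\oplus A_0\xi\cdot\xi
\qquad\forall\xi\in\R^d,\ \mbox{a.e. in }\Omega.
\end{equation}

Iterations of this type go back to Richardson and, for monotone operators, to
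Zarantonello \cite{Za}. Two ways of analysing them are standard. The first
introduces the mapping $u_k\mapsto u_{k+1}$, estimates its Lipschitz constant, and
applies the Banach theorem (see, e.g., \cite[\S25.4]{Ze}). This way is taken in
\cite{KR15} and in the later paper \cite{KR17}, where the Lipschitz constant comes
from a weighted Cauchy--Schwarz inequality. The second way locates the spectrum of
the preconditioned operator and uses its self-adjointness (see, e.g., \cite{Ha}
for the matrix case).

The QTT format was introduced in \cite{Kh11,Os10}. The estimate (b) is quoted in
\cite{KR15} from the work of Dolgov, Kazeev, and Khoromskij (see \cite{DKK}). It is
derived by assembling the stiffness matrix from diagonal and shift matrices. The
rank-2 representation of the shift \cite{KK} and the rules for ranks of sums and
products then turn a coefficient of rank $R$ into a matrix of rank at most $7R$.
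A multiplicative bound for tridiagonal matrices also appears in \cite{LC}.

Our approach can be described in a few words. In Section~2, the whole estimation
is done at one point $x$, for two arbitrary vectors in $\R^d$, and the equation
enters only once, when the result is integrated. The extent of this simplification
should not be overstated. The pointwise inequality is the Young form of the
Cauchy--Schwarz step in \cite{KR15}, and comparing iterates directly with the
solution is a familiar device. The classical proof is already short, and the only
gain we claim over its best versions is that fewer tools are needed.

In Section~3, both the argument and the result change. We read the ranks off the
blocks of the matrix and obtain the sharp bound $R+3$, which we have not met in
the literature. The description of ranks by blocks is known \cite{Os11,OTZ}. It was
applied to Toeplitz and circulant matrices and their inverses in \cite{OTZ,VR}, and
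the same block structure underlies the representation of the constant coefficient
Laplacian in \cite{KK}. What we add is the observation that a variable coefficient
enters each diagonal block linearly, through one segment of the coefficient vector
and one further number.

\section{The iteration method}

\subsection{Convergence}\label{sec:conv}

Put $B:=A_0-\rho A_\epsilon$ and $q^2:=1-2\rho\lambda_1+\rho^2c_\oplus$. For
$\xi,\zeta\in\R^d$, we expand a square and use (\ref{constants}):
\begin{align}
0&\leq A_0^{-1}(B\xi-A_0\zeta)\cdot(B\xi-A_0\zeta)\nonumber\\
&=(A_0-2\rho A_\epsilon+\rho^2A_\epsilon A_0^{-1}A_\epsilon)\xi\cdot\xi
-2B\xi\cdot\zeta+A_0\zeta\cdot\zeta\nonumber\\
&\leq q^2A_0\xi\cdot\xi-2B\xi\cdot\zeta+A_0\zeta\cdot\zeta.\label{square}
\end{align}
Let $e_k:=u_k-u_\epsilon$. In view of (\ref{problem}), the relation (\ref{iter})
with $w=e_{k+1}$ reads
$\|e_{k+1}\|_0^2=\int_\Omega B\nabla e_k\cdot\nabla e_{k+1}\,dx$. Hence the integral
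of (\ref{square}) with $\xi=\nabla e_k$ and $\zeta=\nabla e_{k+1}$ is
\begin{equation}\label{step}
0\leq q^2\|e_k\|_0^2-\|e_{k+1}\|_0^2.
\end{equation}
Here $q^2\geq0$ (take $\zeta=0$ in (\ref{square})), and $q^2<1$ if
$\rho c_\oplus<2\lambda_1$. Thus, we have proved Theorem~2.1 of \cite{KR15}.

\begin{theorem}\label{th:main}
Let (\ref{constants}) hold and $0<\rho<2\lambda_1/c_\oplus$. Then
$q=(1-2\rho\lambda_1+\rho^2c_\oplus)^{1/2}<1$ and, for every $u_0\in V_0$, the
iterates (\ref{iter}) satisfy
\[
\|u_k-u_\epsilon\|_0\leq q^k\,\|u_0-u_\epsilon\|_0,\qquad k=1,2,\ldots
\]
In particular, $u_k\to u_\epsilon$ in $V_0$.
\end{theorem}

The rest of this section is not needed for Theorem~\ref{th:main}. It shows that
the usual by-products of spectral and fixed point theory remain available.

\subsection{A smaller contraction factor}

Let $\lambda_2$ be such that $A_\epsilon\xi\cdot\xi\leq\lambda_2A_0\xi\cdot\xi$ for
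all $\xi\in\R^d$ a.e.\ in $\Omega$, and let
\[
\widehat q:=\max\{|1-\rho\lambda_1|,\,|1-\rho\lambda_2|\}.
\]
If $\theta>\widehat q$, then the matrices $\theta A_0\pm B$ are positive
semidefinite. Since they are symmetric, the usual polarization gives
\begin{align*}
0&\leq(\theta A_0-B)(\theta\xi+\zeta)\cdot(\theta\xi+\zeta)
+(\theta A_0+B)(\theta\xi-\zeta)\cdot(\theta\xi-\zeta)\\
&=2\theta\left(\theta^2A_0\xi\cdot\xi-2B\xi\cdot\zeta+A_0\zeta\cdot\zeta\right).
\end{align*}
The last bracket is the right hand side of (\ref{square}) with $\theta$ in place of
$q$. We integrate as before, let $\theta\downarrow\widehat q$, and recover the
classical estimate for the Richardson method.

\begin{proposition}
If $0<\rho<2/\lambda_2$, then $\widehat q<1$ and
$\|u_k-u_\epsilon\|_0\leq\widehat q^{\,k}\|u_0-u_\epsilon\|_0$ for $k\geq1$. For
$\rho=2/(\lambda_1+\lambda_2)$, we have
$\widehat q=(\lambda_2-\lambda_1)/(\lambda_2+\lambda_1)$.
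\end{proposition}

By (\ref{constants}), every eigenvalue of the problem $A_\epsilon\xi=tA_0\xi$
satisfies $t^2\leq c_\oplus$. Therefore, one can always take
$\lambda_2=\sqrt{c_\oplus}$. With this choice, $(1-\rho\lambda_j)^2\leq q^2$ for
$j=1,2$, i.e., $\widehat q\leq q$.

\subsection{Discrete setting and error control}

The only test function used in Section~\ref{sec:conv} is $e_{k+1}$. Hence all the
above holds, with the same constants, if $V_0$ is replaced by a finite element
subspace $V_{0h}$ and $u_\epsilon$ by its Galerkin approximation. Also, since
$u_{k+1}-u_k=e_{k+1}-e_k$, the estimate (\ref{step}) and the triangle inequality
show that for $q<1$
\[
\frac{\|u_{k+1}-u_k\|_0}{1+q}\leq\|u_k-u_\epsilon\|_0
\leq\frac{\|u_{k+1}-u_k\|_0}{1-q}.
\]
These are the Ostrowski bounds, on which the a posteriori estimates of
\cite[Section~3]{KR15} are built.

\section{Tensor representation of the system matrix}

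\subsection{QTT ranks of vectors and matrices}

Let $N=2^L$, $L\geq2$. An index $i\in\{1,\ldots,N\}$ is identified with the digits
$i_p\in\{0,1\}$ of the expansion $i-1=\sum_{p=1}^Li_p2^{p-1}$. A QTT representation
of $X\in\R^{N\times N}$ with the ranks $r_1,\ldots,r_{L-1}\geq1$ has the form
\begin{equation}\label{qtt}
X_{ij}=G_1(i_1,j_1)\,G_2(i_2,j_2)\cdots G_L(i_L,j_L),
\end{equation}
where $G_p(i_p,j_p)$ is an $r_{p-1}\times r_p$ matrix and $r_0=r_L=1$. For
$0\leq p\leq L$, we partition $X$ into blocks of the size $2^p\times2^p$ and denote
their linear span by $W_p(X)$. For a vector $X\in\R^N$, the index $j$ is omitted
throughout, and the blocks are consecutive segments of the length $2^p$.

A block is selected by the digits with the numbers $p+1,\ldots,L$. By (\ref{qtt}),
it is a linear combination of the $r_p$ entries of the row $G_1\cdots G_p$, viewed
as functions of the remaining digits. Hence $\dim W_p(X)\leq r_p$.

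Conversely, let $X\neq0$. Choose a basis in each $W_p(X)$, taking $1$ in
$W_0(X)=\R$ and $X$ in $W_L(X)$. Fixing $(i_p,j_p)$ extracts a quarter of a block
(a half, for vectors). This operation maps $W_p(X)$ linearly into $W_{p-1}(X)$; let
$G_p(i_p,j_p)$ be its matrix. Applied to $X$ for $p=L,\ldots,1$, these operations
extract the entry $X_{ij}$, which is (\ref{qtt}). We arrive at the following known
fact (cf.\ \cite{Os11,OTZ}).

\begin{lemma}\label{lem:blocks}
In every QTT representation of a vector or matrix $X$, we have
$r_p\geq\dim W_p(X)$. If $X\neq0$, then there is a representation with equality
for all $p$.
\end{lemma}

The zero matrix has a representation with all ranks equal to $1$.

\subsection{Rank estimate for the Galerkin matrix}

For $\bz\in\R^{n+1}$, define the tridiagonal $n\times n$ matrix
\[
K_n(\bz):=\begin{bmatrix}
z_1+z_2&-z_2&&\\
-z_2&z_2+z_3&\ddots&\\
&\ddots&\ddots&-z_n\\
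&&-z_n&z_n+z_{n+1}
\end{bmatrix},
\]
which depends linearly on $\bz$. Let $\Omega=(0,1)$ and $h=1/(N+1)$, and let
$\ba\in\R^N$ consist of the values $a_i=A_\epsilon((i-\frac12)h)$. The stiffness
matrix of linear finite elements used in \cite{KR15} is
\begin{equation}\label{stiff}
\bA[\ba]=h^{-1}K_N(a_1,\ldots,a_N,a_{N+1}),\qquad\mbox{where}\quad a_{N+1}:=a_N.
\end{equation}

We partition this matrix into blocks of the order $n=2^p$, $1\leq p\leq L-1$. The
diagonal blocks are $h^{-1}K_n(\bz_m)$, $0\leq m<N/n$, where
\[
\bz_m:=(a_{mn+1},\ldots,a_{mn+n},\,a_{mn+n+1})\in W_p(\ba)\times\R.
\]
Since $\bA[\ba]$ is tridiagonal, every other block is a multiple of one of the two
corner matrix units $E_{1n}$ and $E_{n1}$. Therefore,
\[
W_p(\bA[\ba])\subset K_n\bigl(W_p(\ba)\times\R\bigr)+{\rm Span}\{E_{1n},E_{n1}\}.
\]
The space on the right has dimension at most $\dim W_p(\ba)+3$, and
Lemma~\ref{lem:blocks} gives the desired estimate.

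\begin{theorem}\label{th:rank}
If $\ba$ has a QTT representation with the ranks $r_p$, then the matrix
(\ref{stiff}) has one with ranks not exceeding $r_p+3$, $p=1,\ldots,L-1$.
\end{theorem}

Since $R+3\leq7R$ for $R\geq1$, this contains Theorem~4.2 of \cite{KR15}.

\subsection{Sharpness and examples}

Assume that all $a_i>0$ and $2\leq p\leq L-1$, and let $Z$ be the span of the
vectors $\bz_m$. The mapping $K_n$ is injective: the off-diagonal entries determine
$z_2,\ldots,z_n$, after which the first and last diagonal entries determine $z_1$
and $z_{n+1}$. Nonzero multiples of both $E_{1n}$ and $E_{n1}$ occur among the
blocks, and the positions $(1,n)$ and $(n,1)$ lie outside the three diagonals
because $n\geq4$. Hence
\begin{equation}\label{exact}
\dim W_p(\bA[\ba])=\dim Z+2.
\end{equation}
Deleting the last coordinate maps $Z$ onto $W_p(\ba)$, so that
$\dim Z\geq\dim W_p(\ba)$.

Now take $1<t_1<\ldots<t_R$ and
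\begin{equation}\label{example}
a_i=t_1^{i-1}+\ldots+t_R^{i-1},\qquad i=1,\ldots,N.
\end{equation}
All segments of a given length are combinations of the same $R$ geometric
progressions. Thus, $\ba$ has a representation with ranks at most $R$. Assume that
$R\leq n$ and $R<N/n$, and set $\bg_s:=(1,t_s,\ldots,t_s^n)$. For $m=0,\ldots,R-1$,
we have $\bz_m=\sum_s(t_s^n)^m\bg_s$. This is a nonsingular Vandermonde system, so
that all $\bg_s$ belong to $Z$. For $m=N/n-1$, the convention $a_{N+1}=a_N$ gives
\[
\bz_m-\sum_s(t_s^n)^m\bg_s=(0,\ldots,0,\gamma),\qquad
\gamma=\sum_s(t_s^{N-1}-t_s^N)\neq0.
\]
The first $R$ coordinates of this element of $Z$ vanish, while those of
$\bg_1,\ldots,\bg_R$ form a nonsingular Vandermonde matrix. Hence $\dim Z\geq R+1$.
Together with (\ref{exact}) and Theorem~\ref{th:rank}, these observations prove the
following statement.

\begin{proposition}
Let all $a_i$ be positive and $2\leq p\leq L-1$. Then the least possible $p$-th QTT
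rank of the matrix (\ref{stiff}) exceeds that of $\ba$ by $2$ or by $3$. If $\ba$ is
given by (\ref{example}), $R\leq2^p$, and $R<2^{L-p}$, then $\ba$ has a
representation with all ranks at most $R$, whereas the least possible $p$-th rank
of $\bA[\ba]$ equals $R+3$.
\end{proposition}

For a given $R$, such a $p$ exists for all sufficiently large $L$.

We end with two classes of coefficients considered in \cite[Section~5]{KR15}. If
$A_\epsilon(x)=C+\sin\omega x$, then every segment of $\ba$ is a combination of the
samples of $1$, $\sin\omega x$, and $\cos\omega x$ on the first segment. Thus, we
can take $R=3$, and the ranks of $\bA[\ba]$ are at most $6$ for all $\omega$ and
$N$, where the bound $7R$ gives $21$. If $A_\epsilon(x)=C+g(x)\sin\omega x$ and the
vector of samples of $g$ has ranks at most $R_g$, then the same reasoning allows
$R=2R_g+1$. The resulting bound is $2R_g+4$ instead of $14R_g+7$.

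\end{document}
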